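# Minimum Time Headway in Vehicle Platoons under Linear and Nonlinear Filtering of Noisy V2V Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically in the signal-to-noise ratio, how far processing of a noisy Vehicle-to-Vehicle (V2V) signal can reduce the time headway of a predecessor-following platoon. Each vehicle has an unknown actuation lag of at most $\tau_0$ and uses static feedback of relative velocity and spacing error, with unrestricted positive gains. Its predecessor's acceleration arrives without delay at amplitude signal-to-noise ratio $\rho>1$. Using a constant gain on this signal, Ma, Pagilla and Darbha obtained a headway threshold that tends to $\tau_0$ as $\rho\to\infty$. We replace that gain by a receiver acting on the V2V signal alone. For every stable linear time-invariant receiver, their averaged string stability criterion forces a headway of at least $\frac{2\tau_0}{\pi\rho}(\ln 4\rho-1)$. We then require that a weighted energy of velocity and acceleration never increase along the platoon, for any noise of relative $L_2$ size at most $1/\rho$. As $\rho\to\infty$, the infimal headway is $\frac{2\tau_0}{\pi\rho}(\ln4\rho+o(1))$ over linear time-invariant receivers and $\frac{\tau_0}{\pi\rho}(\ln\rho+O(\ln\ln\rho))$ over all causal receivers of finite gain. Nonlinear processing therefore gains an asymptotic factor of exactly two.

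## I. Introduction

Cooperative Adaptive Cruise Control (CACC) uses the communicated acceleration of the preceding vehicle to shorten the time headway at which a platoon is string stable. Suppose that the actuation lag is known only to lie in $(0,\tau_0]$. Static feedback of relative velocity and spacing error then needs a headway of $2\tau_0$. Darbha, Konduri and Pagilla [2] showed that a constant feedforward gain $k_a\in(0,1)$ lowers this to $2\tau_0/(1+k_a)$, which always exceeds $\tau_0$. Related bounds cover communication and actuation delays [3], [4], and a recent review appears in [5, Sec. II-C].

The work closest to ours is that of Ma, Pagilla and Darbha [1]. There the communicated acceleration is multiplied by an unknown factor in $[1-1/\rho,\,1+1/\rho]$. They showed that constant gains make the averaged platoon robustly string stable at every headway above
$$\tau_0\,\frac{(1+\rho^{-1/2})^2}{1+\rho^{-1}}.\tag{1}$$
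This leaves open how much of (1) is forced by the channel, and how much comes from merely multiplying the received signal by a constant.

Dynamic feedforward filters are well established in CACC [6], [7]. Bode-type integrals have been used to prove limitations of linear platoons [8], [9], and additive channel noise is studied in [10]. We know of no earlier headway bound in terms of $\rho$ that covers all linear filters, or nonlinear processing, under an uncertain lag.

We keep the vehicle model and on-board feedback of [1] and optimize over the processing of the V2V signal. The contributions are as follows.

- For linear time-invariant (LTI) receivers, the infimal headway is asymptotic to $2\tau_0\ln\rho/(\pi\rho)$. This holds both for the averaged criterion of [1] and for a worst-case weighted energy criterion. Thus (1) can be improved by an unbounded factor, but noise leaves a positive limit.
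- For all causal receivers of finite gain, under the same worst-case criterion, the infimum is asymptotic to $\tau_0\ln\rho/(\pi\rho)$.

The second result contrasts with standard $H^\infty$ problems for a known plant, in which nonlinear controllers give no advantage [11]. Our nonlinear receiver adapts the potential argument behind the $p$-norm LMS algorithm [12] and the interleaving device for delayed prediction of [13].

Section II fixes the notation. Section III states and proves the results, Section IV treats the numerical example of [1], and Section V concludes.

## II. Preliminaries

Vehicle $i$ obeys
$$\ddot x_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i,\qquad \tau_i\in(0,\tau_0],$$
where the constant lag $\tau_i$ is unknown. Its velocity is $v_i$ and its spacing error is $\delta_i=x_i-x_{i-1}+d+h_wv_i$. Here $d$ is the standstill distance and $h_w\ge0$ is the time headway. The platoon is in steady motion at $t=0$.

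Signals are real, $\|\cdot\|$ is the $L_2$ norm in time, and a hat denotes the Laplace transform. On the imaginary axis we write $\|\psi\|_p^p=\frac1{2\pi}\int|\psi(j\omega)|^pd\omega$, so that $\|\hat a\|_2=\|a\|$.

We use two standard facts about Hardy spaces of the right half-plane [14]. For $\sigma>0$, let $d\mu_\sigma=\frac{\sigma\,d\omega}{\pi(\sigma^2+\omega^2)}$, which is a probability measure.

**(H1)** If $g\not\equiv0$ belongs to $H^\infty$ or to $(s+\sigma)H^2$, then $\ln|g|$ is $\mu_\sigma$-integrable and $\ln|g(\sigma)|\le\int\ln|g(j\omega)|\,d\mu_\sigma$.

**(H2)** If $\ell$ is real and even, and $\ell/(1+\omega^2)$ is integrable, then
$$Q(s)=\exp\Big(-\frac2\pi\int_0^\infty\frac{s\,\ell(\nu)}{s^2+\nu^2}\,d\nu\Big)\tag{2}$$
is analytic, and $\ln|Q|$ is the Poisson integral of $-\ell$. If $\ell$ is locally Lipschitz, then $Q$ is continuous up to the axis.

**Definition 2.1.** A *weight* is an even measurable function $\lambda$ such that $\lambda(\omega)/(1+\omega^{-2})$ lies between two positive constants. We put $\|a\|_\lambda=\|\sqrt\lambda\,\hat a\|_2$.

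Thus $\|a_i\|_\lambda^2$ is equivalent to $\|a_i\|^2+\|v_i-v_i(0)\|^2$. By (H2), $\lambda=|W|^2$ with $W=(1+1/s)V$ and $V,V^{-1}\in H^\infty$. Multiplication by $W$ maps the signals on $[0,\infty)$ of finite weighted norm isometrically onto $L_2[0,\infty)$. Hence a stable transfer function has gain in $\|\cdot\|_\lambda$ equal to its $H^\infty$ norm.

## III. Main Results

### A. Model of Noise and Receiver

Vehicle $i$ receives $y_i=a_{i-1}+n_i$. Fix $\rho>1$ and write $\epsilon=1/\rho$. The noise is *admissible* if
$$\|n_i\|\le\epsilon\|a_{i-1}\|.$$
This includes every realization of the model $y_i=w_i(t)a_{i-1}$, $|w_i(t)-1|\le\epsilon$, of [1].

A *receiver* is a causal map $\mathcal F$ of $L_2[0,\infty)$ into itself such that $\|\mathcal F(y)\|\le C_{\mathcal F}\|y\|$ for some constant $C_{\mathcal F}$. An *LTI receiver* is one given by a stable, proper, real-rational transfer function $F(s)$. The control law is
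$$u_i=f_i-k_v(v_i-v_{i-1})-k_p\delta_i,\qquad f_i=\mathcal F(y_i).\tag{3}$$
The law in [1] is the case $F\equiv k_a$.

A *design* consists of $\mathcal F$, $h_w$ and gains $k_p,k_v>0$ that satisfy the internal stability condition $\gamma:=k_v+h_wk_p>\tau_0k_p$.

### B. Propagation Equation and String Stability

Put $K(s)=k_vs+k_p$ and $D_\tau(s)=\tau s^3+s^2+\gamma s+k_p$. A vehicle with lag $\tau$ satisfies
$$D_\tau\hat a_i=K\hat a_{i-1}+s^2\hat f_i.\tag{4}$$

**Definition 3.1.** A design with an LTI receiver is *string stable on average* if
$$\big\|(K+ws^2F)/D_\tau\big\|_\infty\le1$$
for all $\tau\in(0,\tau_0]$ and all constants $w\in[1-\epsilon,1+\epsilon]$.

This is the criterion imposed in [1], where $w$ is the unknown mean of the noise factor. Averaging does not commute with a nonlinear receiver, so we also need a criterion for individual realizations.

**Definition 3.2.** A design is *worst-case string stable* if there is a weight $\lambda$ such that
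$$\|a_i\|_\lambda\le\|a_{i-1}\|_\lambda$$
for all $\tau\in(0,\tau_0]$, all $a_{i-1}$ of finite weighted norm, and all admissible $n_i$.

We study three infima of $h_w$:

| Infimum | Receivers | Criterion |
|---|---|---|
| $h_{\rm av}$ | LTI | Definition 3.1 |
| $h_{\rm lin}$ | LTI | Definition 3.2 |
| $h_{\rm all}$ | all | Definition 3.2 |

Taking $n_i=(w-1)a_{i-1}$ shows that Definition 3.2 implies Definition 3.1 for LTI receivers. Hence $h_{\rm av}\le h_{\rm lin}$.

In all calculations we rescale time so that $\tau_0=1$, and we write $h=h_w$ and $\Omega=\sqrt\gamma$. The envelope $M(\omega)=\min_{0<\tau\le1}|D_\tau(j\omega)|$ is
$$M(\omega)=\begin{cases}|D_1(j\omega)|,&|\omega|\le\Omega,\\ \omega^2-k_p,&|\omega|\ge\Omega.\end{cases}\tag{5}$$
The second value is attained at $\tau=\gamma/\omega^2$. In other words, each frequency above $\Omega$ is resonant for some permitted lag.

Definition 3.2 also controls the spacing errors. From (4),
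$$D_\tau\hat\delta_i=(hk_v-1-\tau s)\hat a_{i-1}+(1+hs)\hat f_i .$$
Since $M(\omega)/(1+\omega^2)$ is bounded away from zero, the Cauchy–Schwarz inequality gives $\sup_t|\delta_i(t)|\le C\|a_0\|_\lambda$. The constant depends on the design and the weight. It does not depend on $i$, the individual lags or the noises.

### C. Auxiliary Results

**Lemma 3.1.** If a design with $h\le1$ is string stable in either sense, then $\Omega\le\rho$.

*Proof.* Take $\tau=1$ and a signal $y$ of finite weighted norm. The accelerations $a^\pm=y/(1\pm\epsilon)$, with noise factors $1\pm\epsilon$, both produce the received signal $y$. By (4), the two responses differ by $(K/D_1)(a^--a^+)$. The triangle inequality gives
$$\frac{2\epsilon}{1-\epsilon^2}\Big\|\frac K{D_1}y\Big\|_\lambda\le\|a^+\|_\lambda+\|a^-\|_\lambda=\frac{2}{1-\epsilon^2}\|y\|_\lambda .$$
Under Definition 3.1 the same holds with the unweighted norm. In both cases $\|K/D_1\|_\infty\le\rho$. At $s=j\Omega$ we have $|K|\ge k_v\Omega$ and $|D_1|=\gamma-k_p\le k_v$. ∎

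**Lemma 3.2.** Let $\lambda\ge1$ be a weight. Suppose that $\hat a_i=G\hat a_{i-1}+r$ on the imaginary axis, where $|G|\le1-1/\lambda$ and $\|\lambda r\|_2\le\|a_{i-1}\|$. Then $\|a_i\|_\lambda\le\|a_{i-1}\|_\lambda$.

*Proof.* We have $|\hat a_i|\le(1-\frac1\lambda)|\hat a_{i-1}|+\frac1\lambda|\lambda r|$. By convexity, $\lambda|\hat a_i|^2\le(\lambda-1)|\hat a_{i-1}|^2+|\lambda r|^2$. Now integrate. ∎

The next lemma is the source of the nonlinear advantage. It flattens the spectrum of any signal by a correction computed from delayed observations.

**Lemma 3.3.** Let $\Delta>0$ and let $p\ge2$ be an even integer. There is a map $z\mapsto c$ from $L_2[-\Delta,\infty)$ to $L_2[0,\infty)$ such that $c$ up to time $t$ depends only on $z$ up to time $t-\Delta$, and
$$\|c\|\le\|z\|,\qquad \|\hat z+\hat c\|_p^2\le2p\Delta^{1-2/p}\|z\|^2 .$$

*Proof.* Let $\Psi(U)=\frac12\|U\|_p^2$, and put $J(t)=\|U+tE\|_p^p$ for real $t$. Hölder's inequality gives $J''\le p(p-1)J^{1-2/p}\|E\|_p^2$. Therefore $(\frac12J^{2/p})''\le(p-1)\|E\|_p^2$. This bound is immediate if the line $U+tE$ passes through zero.

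If $g$ is supported on an interval of length $\Delta$, then $\|\hat g\|_\infty\le\sqrt\Delta\|g\|$, and so $\|\hat g\|_p^2\le\Delta^{1-2/p}\|g\|^2$. With $\kappa=p\Delta^{1-2/p}$ we obtain
$$\Psi(U+\hat g)\le\Psi(U)+\Psi'(U)\hat g+\tfrac\kappa2\|g\|^2.\tag{6}$$

For $k\ge-1$, let $z_k$ be the restriction of $z$ to $I_k=[k\Delta,(k+1)\Delta)$. Set $U_{-1}=U_0=0$. Define $c_k\in L_2(I_k)$, by the Riesz representation theorem, and $U_{k+2}$ recursively through
$$-\kappa\langle c_k,g\rangle=\Psi'(U_k)\hat g\quad\text{for all }g\in L_2(I_k),\qquad U_{k+2}=U_k+\hat z_k+\hat c_k .$$
Then $c_{-1}=c_0=0$, and $c_k$ uses $z$ only up to time $(k-1)\Delta$. So $c=\sum_kc_k$ has the stated dependence on $z$. By (6),
$$\Psi(U_{k+2})-\Psi(U_k)\le-\kappa\langle c_k,z_k+c_k\rangle+\tfrac\kappa2\|z_k+c_k\|^2=\tfrac\kappa2\big(\|z_k\|^2-\|c_k\|^2\big).$$

Sum over even $k$, and let $z^{\rm e},c^{\rm e}$ be the sums of the even blocks. Since $\Psi\ge0$, we get $\|c^{\rm e}\|\le\|z^{\rm e}\|$. The even $U_k$ therefore converge in $L_2$, and Fatou's lemma along a subsequence gives $\|\hat z^{\rm e}+\hat c^{\rm e}\|_p^2\le\kappa\|z^{\rm e}\|^2$. The odd blocks satisfy the same bounds. Adding the two parts proves the lemma. ∎

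### D. Analysis of the Minimum Time Headway

**Theorem 3.1.** The following hold for the control law (3).

(a) For every $\rho>1$,
$$h_{\rm lin}\ge h_{\rm av}\ge\frac{2\tau_0}{\pi\rho}\,(\ln4\rho-1),\qquad h_{\rm all}\ge\frac{\tau_0}{\pi\rho}\,(\ln\rho-2).$$

(b) As $\rho\to\infty$,
$$h_{\rm lin}=\frac{2\tau_0}{\pi\rho}\big(\ln4\rho+o(1)\big).$$

(c) As $\rho\to\infty$,
$$h_{\rm all}=\frac{\tau_0}{\pi\rho}\big(\ln\rho+O(\ln\ln\rho)\big).$$

In particular, $h_{\rm av}/h_{\rm lin}\to1$ and $h_{\rm all}/h_{\rm lin}\to1/2$.

**Remark 3.1.** The factor of two has an informal explanation. Noise limits $\Omega$ to $\rho$, and an LTI receiver must attenuate every potentially resonant frequency by a factor of order $\rho$. A given vehicle, however, has only one resonance, of relative width about $1/\rho$. If the receiver spreads its output over frequency, attenuation by about $\sqrt\rho$ suffices. The headway is proportional to the logarithm of the attenuation.

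*Proof.* Steps 1–3 prove the lower bounds, and Steps 4–6 construct the designs. Both bounds in (a) are less than $\tau_0=1$. In Steps 1–3 we may therefore assume $h\le1$, and Lemma 3.1 gives $\Omega\le\rho$.

**Step 1: lower bound for LTI receivers.** Consider a design that is string stable on average. Let $N=K+s^2F$ and $H=N/D_1$. Then $|H|\le1$ and $H(\sigma)=1-h\sigma+O(\sigma^2)$. Apply (H1), divide by $\sigma$, and let $\sigma\downarrow0$. Monotone convergence gives
$$h\ge\frac2\pi\int_0^\infty\ln\frac1{|H(j\omega)|}\,\frac{d\omega}{\omega^2},\tag{7}$$
where the integrand is nonnegative.

For $\omega>\Omega$, (5) gives $|N|\le M\le\omega^2$, while $|D_1|\ge\omega(\omega^2-\Omega^2)$. Thus $1/|H|\ge\omega-\Omega^2/\omega$. For any $R\ge\Omega$, the substitution $\omega=R/\nu$ yields
$$h\ge\frac2\pi\int_R^\infty\ln\Big(\omega-\frac{R^2}\omega\Big)\frac{d\omega}{\omega^2}
=\frac2{\pi R}\int_0^1\ln\frac{R(1-\nu^2)}{\nu}\,d\nu=\frac{2(\ln4R-1)}{\pi R}.\tag{8}$$
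Taking $R=\rho$ proves the first bound in (a).

**Step 2: lower bound for all receivers.** Consider a worst-case string stable design with weight $\lambda=|W|^2$. Choose $n_i=0$ and
$$\hat a_{i-1}=\frac1{W(s)(s+\sigma)} .$$
The norm $\|a_{i-1}\|$ stays bounded as $\sigma\downarrow0$. Hence $|\hat f_i(\sigma)|\le\|f_i\|/\sqrt{2\sigma}=O(\sigma^{-1/2})$. By (4),
$$Y_\tau:=(s+\sigma)W\hat a_i=\frac Z{D_\tau},\qquad Z=K+(s+\sigma)s^2W\hat f_i .$$
The function $Z$ does not depend on $\tau$, and $Z(\sigma)=K(\sigma)+O(\sigma^{3/2})$. So $Y_\tau(\sigma)=1-h\sigma+O(\sigma^{3/2})$, uniformly in $\tau$. String stability says that $\int|Y_\tau|^2d\mu_\sigma\le1$ for every $\tau$.

Define
$$\Gamma(\omega)=\ln\int_0^1|D_\tau(j\omega)|^{-2}d\tau+\int_0^1\ln|D_\tau(j\omega)|^2d\tau .$$
Jensen's inequality shows that $\Gamma\ge0$. A second use of Jensen's inequality, followed by (H1), gives
$$
\begin{aligned}
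0&\ge\int\ln\Big(\int_0^1|Y_\tau|^2d\tau\Big)d\mu_\sigma
=\int_0^1\!\!\int\ln|Y_\tau|^2\,d\mu_\sigma\,d\tau+\int\Gamma\,d\mu_\sigma\\
&\ge-2h\sigma+O(\sigma^{3/2})+\int\Gamma\,d\mu_\sigma .
\end{aligned}$$
Fubini's theorem applies because $\big|\ln|D_\tau|\big|=O(\ln(2+|\omega|))$ uniformly in $\tau$. Dividing by $2\sigma$ and letting $\sigma\downarrow0$, we get
$$h\ge\frac1\pi\int_0^\infty\Gamma(\omega)\frac{d\omega}{\omega^2}.\tag{9}$$

For $\omega\ge\Omega$, write $|D_\tau|^2=(\omega^2-k_p)^2(1+\xi^2)$ with $\xi=\omega(\tau\omega^2-\gamma)/(\omega^2-k_p)$. As $\tau$ runs over $(0,1]$, $\xi$ runs uniformly over an interval that contains $0$ and has length $l\ge\omega$. On this interval the mean of $(1+\xi^2)^{-1}$ is at least $(\arctan l)/l$. The mean of $\ln(1+\xi^2)$ is at least that of $\ln\xi^2$, which is at least $2\ln(l/2)-2$. Hence
$$\Gamma(\omega)\ge\ln\frac{l\arctan l}{4e^2}.$$

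This gives $\Gamma(\omega)\ge\ln(\omega/20)$ when $\omega\ge\max(\Omega,20)$. For $\omega<20$ the same inequality follows from $\Gamma\ge0$. Integrating over $[\rho,\infty)$ in (9) gives $h\ge(\ln\rho+1-\ln20)/(\pi\rho)$. Since $\ln20<3$, part (a) is proved.

**Step 3: lower bound in (b).** It suffices to consider worst-case string stable LTI designs with $\rho\to\infty$ and $h\le2\ln(4\rho)/(\pi\rho)$. For these, $\Omega/\rho\to1$. Otherwise (8), with $R$ a fixed fraction of $\rho$ less than one, would contradict the bound on $h$ along a subsequence.

The echo $n_i(t)=\epsilon a_{i-1}(t-t_0)$ is admissible for every $t_0\ge0$. Therefore $|N+\epsilon e^{-j\omega t_0}(N-K)|\le M$ for all $t_0$, which means $|N|+\epsilon|N-K|\le M$.

Put $\theta=(1-h)\Omega/\rho$, so that $\theta\le1$ and $\theta\to1$. Since $k_v\ge(1-h)\gamma$, for $\omega>\Omega$ we have
$$(1-\epsilon)|N|\le M-\epsilon|K|\le\omega^2-\theta\Omega\omega,\qquad
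\frac1{|H|}\ge(1-\epsilon)\frac{\omega-\Omega^2/\omega}{1-\theta\Omega/\omega}.$$
Substitution in (7) gives
$$h\ge\frac2{\pi\Omega}\Big[\ln\big(4(1-\epsilon)\Omega\big)-1-\int_0^1\ln(1-\theta\nu)\,d\nu\Big].$$
The integral tends to $-1$, so the bracket is $\ln4\rho+o(1)$. As $\Omega\le\rho$, the lower bound in (b) follows.

**Step 4: a common linear stage.** From now on $\rho$ is large, and $C$ and the constants in $O(\cdot)$ are absolute. Set
$$\eta=(\ln\rho)^{-2},\quad \Omega=\frac\rho{1+4\eta},\quad\gamma=\Omega^2,\quad k_p=\eta\gamma,\quad \omega_k=(1-k\eta)\Omega\quad(k=1,2,3).$$
Let $\mathcal P=\{|\omega|<\omega_1\}$ and $\mathcal S=\{|\omega|\ge\omega_1\}$. All moduli below are even in $\omega$, so we state estimates for $\omega\ge0$.

The attenuation profiles for (b) and (c) are, respectively,
$$b(\omega)=(\omega+\Omega)\Big(1+\frac{4\eta\omega}\Omega\Big)\qquad\text{and}\qquad b(\omega)=\frac{\sqrt\rho}{\eta^4}\,\frac{\omega^2}{\Omega^2}.\tag{10}$$
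Let $\chi$ equal $0$ on $[0,\omega_3]$, equal $1$ on $[\omega_2,\infty)$, and be affine in between. Define $Q$ by (2) with $\ell=\chi\ln b\ge0$, and put
$$B=1-\frac\eta{\sqrt\rho}\,\frac s{s+\sqrt\rho},\qquad T=BQ,\qquad h=-T'(0)=\frac\eta\rho+\frac2\pi\int_0^\infty\frac{\ell(\nu)}{\nu^2}\,d\nu,$$
$$k_v=\gamma-hk_p,\qquad N=D_1T,\qquad F=\frac{N-K}{s^2}.$$

Formula (2) continues $Q$ analytically to $|s|<\omega_3$, and $N-K$ has a double zero at the origin. The function $(1+s)^2Q$ is bounded in the half-plane, since its log-modulus is the Poisson integral of a function bounded above. Thus $F$ is analytic in the half-plane, is continuous on its closure, and tends to zero at infinity.

*The headway.* The interval $[\omega_3,\Omega]$ contributes $O(\eta\ln\rho/\rho)$ to $h$. On $[\Omega,\infty)$ we use
$$\int_1^\infty\frac{\ln(1+\nu)}{\nu^2}d\nu=\ln4,\qquad \int_1^\infty\frac{\ln(1+4\eta\nu)}{\nu^2}d\nu=O\Big(\eta\ln\frac1\eta\Big),\qquad\int_1^\infty\frac{\ln\nu}{\nu^2}d\nu=1.$$
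The two profiles give, respectively,
$$h=\frac2{\pi\rho}\Big(\ln4\rho+O\Big(\frac1{\ln\rho}\Big)\Big)\qquad\text{and}\qquad h=\frac{\ln\rho+O(\ln\ln\rho)}{\pi\rho}.\tag{11}$$
In both cases $k_v>0$ and $\gamma>k_p$. It remains to obtain worst-case string stability. The following estimates hold for both profiles.

*The size of $F$.* For $|s|\le\Omega/2$, the exponent in (2) has modulus at most $2h|s|$, and it is purely imaginary on the axis. Also, $|B-1|\le2h|s|$ on the axis and on the unit disc. For $\omega\ge\Omega/2$ we have $|T-1|\le2\le h\omega$. Hence $|T-1|\le Ch|s|$ on the axis and on the unit disc. Now
$$s^2F=D_1(T-1)+s^3+s^2+hk_ps,$$
and $|D_1|\le4\gamma|s|$ for $1\le|s|\le\Omega$. So $|F|\le C(\gamma h+\Omega)$ on the unit circle, and on the axis for $1\le\omega\le\Omega$. The maximum principle on the unit disc then gives
$$|F(j\omega)|\le C\rho\ln\rho\qquad(0\le\omega\le\Omega).\tag{12}$$

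*The band $\mathcal P$.* Here we choose the weight
$$\lambda(\omega)=\frac{2\sqrt\rho\,(\rho+\omega^2)}{\eta\,\omega^2}.$$
A direct calculation gives $|B|^2\le1-2/\lambda$. Moreover, $|D_\tau|\ge|D_1|\ge\eta\gamma(1+\omega)/4$. To see the last inequality, use the real part of $D_1$ for $\omega\le1$ and its imaginary part for $1\le\omega<\omega_1$. Since $\rho+\omega^2\le\rho(1+\omega)$ on $\mathcal P$, we obtain
$$\Big|\frac N{D_\tau}\Big|\le1-\frac1\lambda,\qquad\frac{\lambda\omega^2}{|D_\tau|}\le\frac C{\eta^2\sqrt\rho}\qquad\text{on }\mathcal P.\tag{13}$$

*The band $\mathcal S$.* From $M\ge\omega^2-k_p$ and $|K|\le\gamma(\omega+1)$,
$$M\ge\big(1-2\eta-O(\eta^2)\big)\,\omega\max(\omega,\Omega),\qquad
\epsilon|K|\le\frac{1+O(\epsilon)}{1+4\eta}\,\omega\Omega\qquad\text{on }\mathcal S.\tag{14}$$
In particular, $\epsilon|K|\le(1-\eta)M$ on $\mathcal S$.

Below we abbreviate $a=a_{i-1}$, $n=n_i$ and $y=y_i$. Note that $\|y\|\le2\|a\|$.

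**Step 5: the LTI receiver.** Use the first profile in (10). By (5), $|D_1|\le M+\omega(\omega^2-\Omega^2)_+$. Therefore, on $\mathcal S$,
$$|N|\le\frac{|D_1|}b\le\frac M\Omega+\frac{\omega(\omega-\Omega)_+}{1+4\eta}.$$
Together with (14), this gives $(1+\epsilon)|N|+\epsilon|K|\le(1-\eta)M$. It follows that
$$\epsilon|N-K|\le(1-\eta)(M-|N|)\qquad\text{on }\mathcal S.\tag{15}$$

On $\mathcal S$ set $\lambda=M/(M-|N|)$, which lies in $[1,1/\eta]$. With $\hat f_i=F\hat y$, equation (4) reads $\hat a_i=G\hat a+r$, where
$$G=\frac N{D_\tau},\qquad r=\frac{s^2F\hat n}{D_\tau}.$$
We have $|G|\le1-1/\lambda$ on both bands. By (12), (13) and (15), also $\epsilon\lambda|s^2F/D_\tau|\le1-\eta$ on both bands. Hence $\|\lambda r\|_2\le(1-\eta)\|a\|$.

It remains to make the filter rational. Since $F$ is continuous on the closed half-plane, including infinity, it is a uniform limit of real polynomials $\tilde F$ in $(1-s)/(1+s)$. Replacing $F$ by $\tilde F$ adds $s^2(\tilde F-F)\hat y/D_\tau$ to $r$. The function $\lambda\omega^2/M$ is bounded, so a sufficiently close approximation preserves $\|\lambda r\|_2\le\|a\|$ for all $\tau$. Lemma 3.2 and (11) complete the proof of (b).

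**Step 6: the nonlinear receiver.** Use the second profile in (10). Put $L=(1+s/\Omega)^{-1}$ and $X=N/(s^2L)$. The receiver has the form
$$\hat f_i=F\hat y+L\hat c,$$
with a correction $c$ constructed below. Equation (4) becomes
$$\hat a_i=g_\tau\,(X\hat y+\hat c)-\frac{K\hat n}{D_\tau},\qquad g_\tau=\frac{s^2L}{D_\tau}.\tag{16}$$
For $\omega\le\omega_2$ we have $|N|\le C\rho^3$, and for $\omega\ge\omega_2$ we have $|N|\le C\omega^3/b$. Thus
$$|X|\le\frac{C\rho^3}{\omega^2}\quad(\omega\le\omega_2),\qquad|X|\le C\eta^4\sqrt\rho\quad(\omega\ge\omega_2).\tag{17}$$

*A high-pass filter with short look-ahead.* Let $\varphi(\nu)=1-(\sin\nu/\nu)^2$. This function satisfies $0\le\varphi\le\min(1,\nu^2)$. It increases on $[0,1]$, has $\varphi'(1)>0$, and is at least $\varphi(1)$ on $[1,\infty)$.

Let $\varphi_0$ be the midpoint of $\varphi(1-2\eta)$ and $\varphi(1-\eta)$, and let $m=\lceil\eta^{-3}\rceil$. Define
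$$\beta(q)=\sum_{m\varphi_0\le k\le m}\binom mkq^k(1-q)^{m-k},\qquad\Pi(\omega)=\beta\big(\varphi(\omega/\Omega)\big)^2 .$$
Hoeffding's inequality bounds each tail of a binomial proportion, at distance $t$ from its mean, by $e^{-2mt^2}$. For $\omega\le\omega_2$ or $\omega\ge\omega_1$ the relevant distance is at least $\eta/C$, so this bound is at most $\rho^{-2}$. Markov's inequality gives $\beta(q)\le q/\varphi_0$. Consequently
$$0\le\Pi\le1,\qquad\Pi\le C\rho^{-4}\omega^2\quad(\omega\le\omega_2),\qquad1-\Pi\le2\rho^{-2}\quad\text{on }\mathcal S.\tag{18}$$

As a function of $s=j\omega$, $\Pi$ is a polynomial of degree at most $2m$ in $(\Omega\sinh(s/\Omega)/s)^2$. It has at least a double zero at $s=0$. With $\Delta=4m/\Omega$, it follows that $e^{-s\Delta}\Pi X\in H^\infty$. The signal $z$ defined by $\hat z=\Pi X\hat y$ is therefore supported in $[-\Delta,\infty)$, and its values up to time $t-\Delta$ are determined by $y$ up to time $t$. By (17) and (18), $\|z\|\le C\eta^4\sqrt\rho\,\|y\|$.

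*The correction.* Obtain $c$ from $z$ by Lemma 3.3 with $p=2\lceil\ln\rho\rceil$. Then $y\mapsto c$ is causal. Since $1/\rho\le\Delta\le C\eta^{-3}/\rho$, we have $2p\Delta^{1-2/p}\le C\eta^{-4}/\rho$. Hence
$$\|c\|\le C\eta^4\sqrt\rho\,\|y\|,\qquad\|\hat z+\hat c\|_p\le C\eta^2\|y\|.\tag{19}$$
In particular, $y\mapsto f_i$ is causal and has finite gain, so it is a receiver.

*String stability.* On $\mathcal S$, put $\zeta=\tau\omega-\gamma/\omega$. There $\omega^2-k_p\ge\omega^2/2$, and therefore
$$|g_\tau|^2\le\frac{4|L|^2}{1+\zeta^2},\qquad|L|^2\le\frac\gamma{\omega^2}\le\frac{d\zeta}{d\omega}.$$
It follows that $|g_\tau|\le2$ on $\mathcal S$ and $\int_{\omega_1}^\infty|g_\tau|^2d\omega\le4\pi$. So $\|g_\tau1_{\mathcal S}\|_q\le2$ for every $q\ge2$ and every $\tau$.

On $\mathcal S$ choose $\lambda=1$ and $G=0$. By (16), the residual in Lemma 3.2 is
$$r=g_\tau(\hat z+\hat c)+g_\tau(1-\Pi)X\hat y-\frac{K\hat n}{D_\tau}.$$
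We bound the first term by (19) and Hölder's inequality with $1/q+1/p=1/2$. The second is bounded by (17) and (18), and the third by (14). This gives
$$\|\lambda r1_{\mathcal S}\|_2\le(1-\eta+C\eta^2)\|a\| .$$

On $\mathcal P$ choose $G=N/D_\tau$, so that $r=s^2(F\hat n+L\hat c)/D_\tau$. By (12), (13) and (19),
$$\|\lambda r1_{\mathcal P}\|_2\le\frac C{\eta^2\sqrt\rho}\big(\ln\rho+\eta^4\sqrt\rho\big)\|a\|\le C\eta^2\|a\| .$$

For large $\rho$ the two bounds sum to at most $\|a\|$. Lemma 3.2 gives worst-case string stability, and (11) together with (a) proves (c). ∎

**Remark 3.2.** Part (a) uses only constant noise factors. The two leading terms, and hence the factor of two, are therefore unchanged if Definition 3.2 is restricted to multiplicative noise with $|w_i(t)-1|\le\epsilon$. Only the additive constant in (b) uses the larger noise class. The lower bound for arbitrary receivers also holds under the unweighted requirement $\|a_i\|\le\|a_{i-1}\|$. To see this, take $W=1$ in Step 2, where the error in $Z(\sigma)$ becomes $O(\sigma^2)$.

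**Remark 3.3.** The theorem describes the limits of the model (3), which has exact on-board measurements and no delay or saturation. The constructions use $k_v\sim\rho^2/\tau_0$, and the nonlinear receiver is infinite-dimensional. For LTI receivers, (8) shows that large gains are unavoidable at small headways. Static feedback of the vehicle's own acceleration with gain $k\ge0$ only replaces $\tau_0$ by $\tau_0/(1+k)$, as noted in [2, Remark 3]. Dynamic processing of on-board measurements is outside the scope of the theorem.

## IV. Numerical Example

A first-order filter already helps at moderate $\rho$ and moderate gains. Take $\tau_0=0.5$ s and $\rho=5$, as in [1], where (1) equals $0.8727$ s. Consider
$$F(s)=\frac{5s}{6(s+2)},\qquad k_v=2.36\ {\rm s}^{-1},\qquad k_p=0.08\ {\rm s}^{-2},\qquad h_w=0.425\ {\rm s}.$$

We verify Definition 3.1 exactly. In rescaled time, $F=\frac56s/(1+s)$, $k_v=1.18$, $k_p=0.02$, $h=0.85$ and $\gamma=1.197>k_p$. Put $\xi=\omega^2$ and $q=\frac56w\in[\frac23,1]$. The quantity $(1+\xi)(M^2-|K+ws^2F|^2)/\xi$ equals
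$$\Phi=(1+\xi)(1.197-\xi)_+^2+(1-q^2)\xi^2+(2.4q-0.4324)\xi-1.4324 .$$
It is concave in $q$, so only $q=\frac23$ and $q=1$ need checking.

For $\xi\ge1.197$, both resulting expressions are increasing and are positive at $\xi=1.197$. For $0\le\xi\le1.197$, expansion gives
$$\Phi\ge\xi\big[\xi^2-(0.4+q^2)\xi+2.4q-1.4\big].$$
The bracket has negative discriminant at both values of $q$. Hence $\Phi\ge0$ throughout.

Combining this design with Theorem 3.1(a) gives
$$0.127\ {\rm s}\le h_{\rm av}\le0.425\ {\rm s}.$$
Under the averaged criterion, the design more than halves the value (1). Its headway is also below $0.5$ s, which no constant feedforward gain attains even without noise [2].

## V. Conclusion

For static feedback of relative velocity and spacing error under an uncertain lag, we have found the asymptotic limit on the headway obtainable by processing a noisy V2V signal. It is $2\tau_0\ln\rho/(\pi\rho)$ for LTI receivers, under both the averaged and the worst-case criterion. For arbitrary causal receivers of finite gain, under the worst-case criterion, it is half as large.

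The exact infima at fixed $\rho$ and the second-order terms of $h_{\rm av}$ and $h_{\rm all}$ remain open. It would also be useful to know whether a finite-dimensional nonlinear receiver can gain the factor of two.
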